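# Quickest Change Detection under Arbitrarily Many Transient Phases: Optimality and an Exact Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest change detection is considered when the change passes through transient phases of unknown durations, with no restriction on the number of phases. If that number is fixed, ignorance of the durations costs nothing to first order. This fails when evidence must be combined across many short phases.

For arbitrary phase distributions obeying uniform moment bounds, a recursive Shiryaev–Roberts algorithm is shown to have a delay of order $\log\gamma$, where $\gamma$ is the average run length to false alarm. This holds for almost all durations and uniformly in the number of phases. No algorithm is asymptotically faster, except on a vanishing fraction of the durations.

The optimal delay is then obtained in closed form for a gamma model. A comparison theorem turns the formula into an explicit guarantee for general distributions, and shows that it is sharp for weak signals on independent sensors. The dynamic CuSum algorithms designed for a fixed number of phases can be slower by an unbounded factor.

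## 1 Introduction

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time. An alarm must follow as soon as possible, while the average run length (ARL) to false alarm stays above a level $\gamma$. Often the system reaches its new regime only after several transient phases of unknown durations.

Zou, Fellouris and Veeravalli [1] solved this problem to first order for a fixed number of phases. Their answer is a simple accounting rule. A phase that lasts $d_i$ samples and has Kullback–Leibler (KL) divergence $I_i$ from the pre-change distribution supplies $d_iI_i$ nats, whether or not $d_i$ is known. The alarm can be raised when the total reaches $\log\gamma$.

This rule relies on the relevant phases being few and long. An event that travels through a large sensor network instead produces many short phases, and the number of unknown durations grows as fast as the evidence. Three questions arise. Does the evidence still accumulate? Which algorithm collects all of it? How much is a phase of unknown duration worth?

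We answer the first two questions for arbitrary phase distributions. We answer the third in closed form for a gamma model and for weak signals. For example, let an anomaly visit independent sensors in turn, with geometric dwell times. In the weak-signal limit, a phase worth $s$ nats on average when the durations are known is worth

$$K_0(s)=\log\frac1{2s}-\psi\Big(\frac1{2s}\Big)-s \tag{1}$$

nats when they are not. Here $\psi$ is the digamma function.

### 1.1 Related Work

The dynamic CuSum (D-CuSum) algorithm was proposed in [2]. It was analyzed in [1], which also introduced its weighted version (WD-CuSum). A Shiryaev–Roberts algorithm for geometric durations was proposed in [3] without a delay analysis, and a mixture statistic of this kind is a proof device in [1]. The statistic we use is therefore not new, but its analysis is.

Later work treats non-stationary post-change laws that are known up to a parameter [4], and anomalies that jump arbitrarily among sensors [5]. In the latter problem the worst-case information rate vanishes as the network grows. For finite ergodic hidden Markov models, the optimal delay is governed by Lyapunov exponents [6], which generally have no closed form.

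When each phase affects a different sensor, our mixture likelihood ratio is the partition function of a directed polymer with a planted path. Arias-Castro et al. [7] found the order of the fixed-horizon detection threshold for a uniformly random path. Kim and Lamacraft [8] solved the planted polymer on a tree, and suggested adapting the exact methods for one-dimensional polymers to the planted case.

Without planting, our gamma model is the strict-weak polymer of [9, 10], a discrete relative of the O'Connell–Yor polymer [11]. The beta–gamma recursion in Appendix B comes from [9]. Our invariant law resembles the product shock measures of particle systems [12]. Janjigian [13] computed the moment growth rates of the O'Connell–Yor polymer, and the derivative of his formula at the first moment agrees with (1).

We also use Lai's change of measure [14], Dobrushin's device of revealing block boundaries [15], and the one-at-a-time replacement of channels, as in [16]. Optimality for almost all parameters follows the example of Rissanen [17].

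### 1.2 Main Contributions

The first contribution is an asymptotic optimality theory that is uniform in the number of phases (Theorems 1 and 4–6). No relation among the phase distributions is assumed. In particular, the pre-change distribution may be a mixture of them.

The second is an exact solution. In the gamma model, the uncertainty about the end of a phase can be given exactly the same law as the uncertainty about its start (Proposition 2). This yields the information per phase in closed form (Theorem 2).

The third is a non-asymptotic comparison theorem that transfers the formula to other distributions (Theorem 3). For Gaussian shifts of size $\mu$ on independent sensors, its relative error is $O(\mu^2)$, uniformly in the mean duration.

Finally, we show that replacing the sum over durations by a maximum can cost an unbounded factor in delay (Proposition 3).

### 1.3 Paper Organization

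Section 2 gives the model, Section 3 the algorithms, and Section 4 the ARL bound. Section 5 evaluates the information in the transient phases, and Section 6 derives the optimal delay. Numerical values and conclusions follow in Sections 7 and 8. Longer proofs are in the Appendix.

## 2 Problem Model

We use the model of [1]. The observations $X_1,X_2,\ldots$ are independent, and
$$X_k\sim f_i\quad\text{when } v_i\le k<v_{i+1},\qquad 0\le i\le L,$$
with $v_0=1$ and $v_{L+1}=\infty$. Phases $1,\ldots,L-1$ are transient and phase $L$ is persistent. The densities are known. The change-point $v_1$ and the vector $\mathbf d$ of durations $d_i=v_{i+1}-v_i\ge0$, $1\le i<L$, are deterministic and unknown.

Write $\mathbb P_v^{\mathbf d}$ for the law with $v_1=v$, and $\mathbb P_\infty$ for the law with no change. Let $\mathcal C_\gamma=\{\tau:\mathbb E_\infty\tau\ge\gamma\}$. The worst-case average detection delays (WADD) of Pollak [18] and Lorden [19] are
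$$J_{\rm P}^{\mathbf d}(\tau)=\sup_v\mathbb E_v^{\mathbf d}[\tau-v\mid\tau\ge v],\qquad J_{\rm L}^{\mathbf d}(\tau)=\sup_v\operatorname{ess\,sup}\mathbb E_v^{\mathbf d}[(\tau-v)^+\mid X_1,\ldots,X_{v-1}].$$
They satisfy $J_{\rm P}^{\mathbf d}\le J_{\rm L}^{\mathbf d}$. By [14, proof of Theorem 1], for each $\tau\in\mathcal C_\gamma$ and positive integer $t<\gamma$ there is a $v$ such that
$$\mathbb P_\infty(\tau\ge v)>0,\qquad \mathbb P_\infty(\tau<v+t\mid\tau\ge v)\le t/\gamma. \tag{2}$$

We measure sets of durations by the geometric law
$$G(\mathbf d)=\prod_{i<L}\rho_i(1-\rho_i)^{d_i},\qquad\text{with means } m_i=(1-\rho_i)/\rho_i.$$
When the means are equal, $G$ gives equal mass to all vectors with the same total duration. An asymptotic relation holds *for almost all* $\mathbf d$ if it holds in $G$-probability as $\gamma\to\infty$.

Assume $f_i\ll f_0$, and put $Z_i=\log(f_i/f_0)$ and $I_i=\int f_iZ_i$. Our standing assumption is that, for a fixed $B>1$,
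$$I_i\ge 1/B,\quad \int f_iZ_i^2\le B\quad(i\le L),\qquad 1/B\le m_i\le B\quad(i<L). \tag{3}$$
Subject to (3), the number $L$, the sample space, the densities and the means may depend on $\gamma$ in any way.

**Remark 1.** An exceptional set of durations is unavoidable. Let the phases alternate between two densities whose average is $f_0$, such as those in [1, Example 2]. Choose the parity of the phase at each sample by a fair coin, advancing by one phase when necessary. The first $L-1$ post-change samples are then i.i.d. $f_0$. By (2), every $\tau\in\mathcal C_\gamma$ has $J_{\rm P}^{\mathbf d}(\tau)\ge(L-1)(1-L/\gamma)$ for some $\mathbf d$.

### 2.1 Notation

We split the persistent phase into single samples: for $i\ge L$, put $f_i=f_L$ and $d_i=m_i=1$. A *block* $A$ is a finite interval of phase indices. It is *transient* if all its indices are below $L$.

Let the durations have law $G$. Denote by $N_A=\sum_{i\in A}d_i$ the total duration of $A$, by $g_A$ its mass function, and by $H(A)$ its entropy. Since the geometric law maximizes entropy for a given mean,
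$$H(A)\le1+\log(1+B|A|). \tag{4}$$

For a string $x_1,\ldots,x_k$, define
$$Q_A(x_1,\ldots,x_k)=\sum_{\mathbf d_A:\ \sum_{i\in A}d_i=k}G(\mathbf d_A)\prod_{t=1}^k e^{Z_{i(t)}(x_t)},$$
where $i(t)$ is the phase that $\mathbf d_A=(d_i)_{i\in A}$ assigns to position $t$. Let $X_A$ be the string observed during $A$, and set
$$Y_A=\log\frac{Q_A(X_A)}{g_A(N_A)},\qquad \mathcal I(A)=\mathbb EY_A.$$
The *information* $\mathcal I(A)$ is the KL divergence between $X_A$ and an i.i.d. $f_0$ string with the same length distribution. In particular, $\mathcal I(\{i\})=m_iI_i$, and each persistent index in a block adds exactly $I_L$ to its information.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$.

## 3 The Algorithms

A *candidate* is a time interval together with a nondecreasing sequence of phases $i(t)\in\{1,\ldots,L\}$ on that interval. Its likelihood ratio is $\prod_te^{Z_{i(t)}(X_t)}$. Its *weight* is the $G$-probability that the post-change phases begin with this sequence.

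### 3.1 D-CuSum and WD-CuSum

D-CuSum stops when the likelihood ratio of some candidate crosses a threshold $e^{b'}$, with $b'>0$. WD-CuSum does the same with the weighted likelihood ratio [1].

### 3.2 Dynamic Shiryaev–Roberts

Let $R^\rho[k]$ be the sum of the weighted likelihood ratios of all candidates ending at time $k$. It can be updated in $O(L)$ operations. With $\rho_L=0$ and $R_i[0]=0$, we have $R^\rho[k]=\sum_{i\le L}R_i[k]$, where
$$\begin{aligned}
E_1[k]&=1+R_1[k-1],\qquad E_i[k]=\rho_{i-1}E_{i-1}[k]+R_i[k-1]\quad(i\ge2),\\
R_i[k]&=(1-\rho_i)E_i[k]\,e^{Z_i(X_k)}.
\end{aligned}\tag{5}$$
For a finite collection $\mathcal R$ of weight vectors, define
$$\tau_{\mathcal R}=\inf\Big\{k:\ \frac1{|\mathcal R|}\sum_{\rho'\in\mathcal R}R^{\rho'}[k]\ge\gamma\Big\}.$$

Call $\mathcal R$ *adequate* if $\log|\mathcal R|=o(\log\gamma)$ and it contains a vector $\rho'$ with $\max_i|\rho_i'-\rho_i|\to0$. When the means are known, $\{\rho\}$ is adequate. When they have a common unknown value, one may use the constant vectors $j/n$, $1\le j<n$, with $n=\lceil\log\gamma\rceil$. This one collection is adequate for every common mean.

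## 4 Lower Bound on the ARL

**Proposition 1.** *For every $L$ and $\mathcal R$, we have $\tau_{\mathcal R}\in\mathcal C_\gamma$.*

*Proof.* This is the usual martingale argument. By (5), $\sum_i(1-\rho_i)E_i[k]=1+R^\rho[k-1]$. Thus $R^\rho[k]-k$ is a $\mathbb P_\infty$-martingale, and so is its average over $\mathcal R$. Optional stopping gives $\mathbb E_\infty[\tau_{\mathcal R}\wedge k]\ge\gamma\,\mathbb P_\infty(\tau_{\mathcal R}\le k)$. If the ARL is finite, let $k\to\infty$. ∎

## 5 Information in the Transient Phases

### 5.1 Arbitrary Distributions

**Lemma 1.** *If $A$ is partitioned into consecutive blocks $A_j$, then*
$$\sum_j\big(\mathcal I(A_j)-H(A_j)\big)\le\mathcal I(A)\le\sum_j\mathcal I(A_j).$$

*Proof.* Keeping only the durations with the true total in each $A_j$ gives $Q_A(X_A)\ge\prod_jQ_{A_j}(X_{A_j})$. The first inequality follows because $\mathbb E\log Q_A(X_A)=\mathcal I(A)-H(A)$. The second is the data processing inequality for concatenation of strings. ∎

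In contrast to Remark 1, no choice of densities stops the evidence from accumulating under $G$.

**Theorem 1.** *Under (3), every block satisfies $c|A|-C\le\mathcal I(A)\le C|A|$.*

*Proof.* See Appendix A. ∎

### 5.2 An Exact Solution

Put $\varphi(x)=\log x-\psi(x)$ and
$$K(a,m)=\varphi\Big(\frac am\Big)-(1+m)\,\varphi\Big(a+\frac am\Big). \tag{6}$$
Appendix C shows that $a^2K(a,m)$ is positive and increasing in $a$.

Call positive numbers $a_i$ *matched* if $a_i=z(1-\rho_i)$ for some $z>0$ and all $i<L$. When the means are equal, any common value $a$ is matched.

In the *gamma model*, each observation has independent coordinates, one for each transient phase. For $0\le j<L$, coordinate $i$ has law $\mathrm{Gamma}(a_i+\mathbf 1\{i=j\})$ under $f_j$, with unit scale. Thus $e^{Z_i(x)}=x_i/a_i$, and the event adds an exponential amount of energy to the sensor it currently occupies. The persistent density is arbitrary.

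**Theorem 2.** *In the gamma model with matched shapes, every transient block satisfies*
$$\sum_{i\in A}K(a_i,m_i)\ \le\ \mathcal I(A)\ \le\ \sum_{i\in A}K(a_i,m_i)+H(A).$$

The theorem rests on an invariance property. Let $\Pi_z$ be the law of a positive sequence $(F[k])_{k\in\mathbb Z}$ with $F[0]=1$ whose ratios $U_k=zF[k]/F[k-1]$ are independent, with
$$U_k\sim\mathrm{Gamma}(z+1)\ \ (k\le0),\qquad U_k\sim\mathrm{Gamma}(z)\ \ (k>0).$$
Then $F$ is the likelihood function for the location of an ordinary change-point in $(U_k)$, whose true location is $0$.

**Proposition 2.** *Let $F\sim\Pi_z$, $\rho\in(0,1)$, $a=z(1-\rho)$ and $m=(1-\rho)/\rho$. Let $(d,w)$ be independent of $F$, with $d$ geometric of mean $m$. Given $d$, let the $w_k$ be independent, $\mathrm{Gamma}(a+1)$ for $1\le k\le d$ and $\mathrm{Gamma}(a)$ otherwise. Define*
$$F'[k]=\sum_{j\le k}F[j]\,\rho(1-\rho)^{k-j}\prod_{t=j+1}^k\frac{w_t}a. \tag{7}$$
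*Then $(F'[d+k]/F'[d])_{k\in\mathbb Z}\sim\Pi_z$, and $\mathbb E\log F'[d]=K(a,m)$.*

*Proof of Proposition 2 and Theorem 2.* See Appendix B. ∎

Here $F$ is the likelihood for the start of a phase and $F'$ is the likelihood for its end. Each phase leaves the law of the profile unchanged and raises its expected log-height by $K(a,m)$.

### 5.3 Comparison with General Distributions

For a probability vector $p$ on the transient phases, let
$$\Delta(p)=\mathrm{KL}\Big(\sum_ip_if_i\,\Big\|\,f_0\Big).$$
This quantity involves only one observation.

**Theorem 3.** *Let the densities be arbitrary, the $a_i$ matched, and $A$ a transient block.*

*(i) If $\Delta(p)\ge\sum_i\dfrac{p_i^2}{2a_i}$ for all $p$, then $\mathcal I(A)\ge\sum_{i\in A}K(a_i,m_i)$.*

*(ii) If $\Delta(p)\le\sum_i\dfrac{p_i^2}{2a_i+4/3}$ for all $p$, then $\mathcal I(A)\le\sum_{i\in A}K(a_i,m_i)+H(A)$.*

*Proof.* See Appendix C. ∎

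In the next two corollaries, $m_i=m$ for $i<L$, and $A$ is transient.

**Corollary 1.** *Let $f_0=\mathcal N(0,\mathrm{Id})$ and $f_i=\mathcal N(\theta_i,\mathrm{Id})$ in any dimension. Suppose that $|\theta_i|\ge\mu$ and $\langle\theta_i,\theta_j\rangle\ge0$ for all $i,j$, or that the Gram matrix of the $\theta_i$ has smallest eigenvalue at least $\mu^2$. Then $\mathcal I(A)\ge|A|\,K(\mu^{-2},m)$.*

*Proof.* A law with mean $\theta$ has divergence at least $|\theta|^2/2$ from $f_0$. Hence $\Delta(p)\ge\frac12|\sum_ip_i\theta_i|^2\ge\frac12\mu^2\sum_ip_i^2$. ∎

**Corollary 2.** *Suppose that the sensors are independent and that phase $i$ changes only sensor $i$, from a density $q_0$ to a density $q_1$. With $\xi=q_1/q_0-1$ and expectations under $q_0$, put*
$$\chi=\mathbb E\xi^2,\qquad \kappa=\big(|\mathbb E\xi^3|+\mathbb E\xi^4\big)/\chi.$$
*If $\kappa<1/3$, then for every $m$,*
$$(1-2\kappa)^2|A|\,K(1/\chi,m)\le\mathcal I(A)\le(1-3\kappa)^{-2}|A|\,K(1/\chi,m)+H(A).$$

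*Proof.* See Appendix C. ∎

For a Gaussian shift of size $\mu\to0$, we have $\chi=e^{\mu^2}-1$ and $\kappa=O(\mu^2)$. Orthogonal shifts therefore attain the rate in Corollary 1 up to a factor $1+O(\mu^2)$, uniformly in $m$.

## 6 Asymptotic Analysis

Define
$$h=\min\{n:\mathcal I(\{1,\ldots,n\})\ge\log\gamma\},\qquad T_\gamma=m_1+\cdots+m_h. \tag{8}$$
By Theorem 1, both $h$ and $T_\gamma$ lie between $c\log\gamma$ and $C\log\gamma$ for large $\gamma$.

### 6.1 Asymptotic Universal Lower Bound on the WADD

**Theorem 4.** *Under (3), for every $\epsilon>0$, as $\gamma\to\infty$,*
$$\sup_{\tau\in\mathcal C_\gamma}G\big\{\mathbf d:\ J_{\rm P}^{\mathbf d}(\tau)\le(1-\epsilon)T_\gamma\big\}\to0.$$

*Proof.* See Appendix E. ∎

### 6.2 Asymptotic Upper Bound on the WADD

**Theorem 5.** *Under (3), if $\mathcal R$ is adequate, then*
$$\sum_{\mathbf d}G(\mathbf d)\,J_{\rm L}^{\mathbf d}(\tau_{\mathcal R})\le(1+o(1))T_\gamma.$$

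*Proof.* See Appendix F. ∎

### 6.3 Asymptotic Optimality

**Theorem 6.** *Assume (3), let $L$ depend on $\gamma$ in any way, and let $\mathcal R$ be adequate.*

*(i) For almost all $\mathbf d$,*
$$J_{\rm L}^{\mathbf d}(\tau_{\mathcal R})\sim J_{\rm P}^{\mathbf d}(\tau_{\mathcal R})\sim T_\gamma.$$
*Under either criterion, the infimum over $\mathcal C_\gamma$ of the $G$-averaged delay is also asymptotic to $T_\gamma$.*

*(ii) Fix $z$, and put $K_i=K(z(1-\rho_i),m_i)$ for $i<L$ and $K_i=I_L$ for $i\ge L$. Define $T_\gamma^*$ by (8), with $K_1+\cdots+K_n$ in place of $\mathcal I(\{1,\ldots,n\})$. Then:*

- *in the gamma model, $T_\gamma=T_\gamma^*+O(\log\log\gamma)$;*
- *under the hypothesis of Theorem 3(i), $T_\gamma\le T_\gamma^*$;*
- *under the hypothesis of Theorem 3(ii), $T_\gamma\ge T_\gamma^*-O(\log\log\gamma)$.*

*Proof.* (i) Regard $W=J_{\rm L}^{\mathbf d}(\tau_{\mathcal R})/T_\gamma$ as a random variable under $G$. Proposition 1 and Theorem 4 give $\mathbb E(1-W)^+\to0$, and Theorem 5 gives $\mathbb EW\le1+o(1)$. Hence $\mathbb E|W-1|\to0$. The remaining assertions follow from Theorem 4 and $J_{\rm P}^{\mathbf d}\le J_{\rm L}^{\mathbf d}$.

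(ii) Apply Theorems 2 and 3. The entropy term at $n=h$ is $O(\log\log\gamma)$ by (4). Since the $K_i$ are bounded away from zero, this term moves the crossing index by $O(\log\log\gamma)$. ∎

For a common mean $m$ and shape $a$, write $K=K(a,m)$. The optimal delay in the gamma model is then
$$T_\gamma\sim\begin{cases}\dfrac{m\log\gamma}{K},& (L-1)K\ge\log\gamma,\\[2mm] (L-1)m+\dfrac{\log\gamma-(L-1)K}{I_L},&(L-1)K<\log\gamma.\end{cases}\tag{9}$$
So the accounting rule of [1] survives, with each transient phase worth $K(a,m)$ instead of $mI_i$.

### 6.4 Suboptimality of D-CuSum and WD-CuSum

**Proposition 3.** *Let $f_0=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^L$, and let $f_i$ shift coordinate $i$ by $\mu$. Fix $\mu>0$ and a common mean $m$, and suppose that $L/\log\gamma\to\infty$ and $L/\gamma\to0$. If $\tau\in\mathcal C_\gamma$ is a D-CuSum rule, then*
$$\inf_{\mathbf d}J_{\rm P}^{\mathbf d}(\tau)/T_\gamma\to\infty.$$
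*The same holds for WD-CuSum with the weights of $G$, provided that $e^{3\mu^2}<1+2/m$.*

*Proof.* See Appendix G. ∎

## 7 Numerical Studies

Since $x\varphi(x)\to1/2$ as $x\to\infty$, letting $a\to\infty$ in (6) with $s=m/(2a)$ fixed gives (1). In Corollary 2, $I_i\sim\chi/2$ as $\kappa\to0$, so $s$ is the mean information per phase when the durations are known.

When $L/\log\gamma\to\infty$, ignorance of the durations thus multiplies the delay $\log\gamma/I_i$ by $s/K_0(s)$ in the weak-signal limit. The following values are computed from (1).

| $s$ | 0.25 | 0.5 | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|---|
| $K_0(s)$ | 0.0204 | 0.0772 | 0.270 | 0.841 | 3.12 | 7.50 | 45.96 |
| $s/K_0(s)$ | 12.3 | 6.48 | 3.70 | 2.38 | 1.60 | 1.33 | 1.09 |

For short phases, $K_0(s)\sim s^2/3$. For long phases, $K_0(s)=s-\log(2s)-\psi(1)+o(1)$, so the relative loss vanishes, in agreement with [1]. It vanishes slowly: at ten nats per phase, the delay is still a third larger than with known durations.

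## 8 Conclusions

For almost all durations, a change can be detected in $O(\log\gamma)$ samples however many phases it has, and the recursion (5) attains the optimal first-order delay. That delay has a closed form in the gamma model and for weak signals on independent sensors.

For other densities, the delay is characterized by (8) and bounded by Theorem 3, but we do not have a closed form. Formulas for unmatched signal strengths or non-geometric durations remain open, as do the higher-order terms of the delay.

# Appendix

## A Proof of Theorem 1

The upper bound is Lemma 1 with single phases. For the lower bound we may assume that $A$ is transient. It suffices to prove
$$\mathcal I(A)\ge c\sqrt n\quad\text{for all large } n=|A|. \tag{10}$$
Indeed, by (4), all transient blocks of some fixed length then satisfy $\mathcal I-H\ge1$, and Lemma 1 gives linear growth.

Relabel $A=\{1,\ldots,n\}$, and append i.i.d. $f_0$ samples to $X_A$. Let $i(t)$ be the phase of sample $t$, with $i(t)=n+1$ for the appended samples and $i(0)=1$. Let $P_t$ be the joint law of samples $t$ and $t+1$. Data processing, and superadditivity of divergence from a product law, give
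$$\mathcal I(A)\ge\sum_{t\text{ odd}}\mathrm{KL}(P_t\,\|\,f_0\otimes f_0). \tag{11}$$
Fix $1\le t\le n/(2B)$, and put $\pi_i=\mathbb P(i(t)=i)$.

**Step 1: consecutive samples are positively correlated.** We claim that, for any vectors $\beta_1,\ldots,\beta_n$ and $\beta_{n+1}=0$,
$$\mathbb E\langle\beta_{i(t)},\beta_{i(t+1)}\rangle\ge\tfrac12\sum_{i\le n}\pi_i(1-\rho_i)|\beta_i|^2. \tag{12}$$
The phases form a Markov chain, which moves from $j$ to $i\in\{j,\ldots,n\}$ with probability $\rho_j\cdots\rho_{i-1}(1-\rho_i)$. Hence $y_i=\mathbb E[\beta_{i(t+1)}\mid i(t)=i]$ satisfies
$$y_i=(1-\rho_i)\beta_i+\rho_iy_{i+1},\qquad y_{n+1}=0.$$
Also,
$$e_i:=\frac{\pi_i}{1-\rho_i}=\sum_{j\le i}\mathbb P(i(t-1)=j)\,\rho_j\cdots\rho_{i-1}$$
satisfies $e_{i+1}\ge\rho_ie_i$. Now
$$2\pi_i\langle\beta_i,y_i\rangle=2e_i\langle y_i-\rho_iy_{i+1},y_i\rangle=e_i\big[(1-\rho_i)^2|\beta_i|^2+|y_i|^2-\rho_i^2|y_{i+1}|^2\big].$$
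After summing over $i$, the last two terms make a nonnegative contribution. This proves (12).

**Step 2: a bounded test function.** We have $i(t)\le j$ exactly when $d_1+\cdots+d_j\ge t$. By (3) and Chebyshev's inequality, for large $n$ there is a set $S\subset A$ with $|S|\le C\sqrt n$ and $\sum_{i\in S}\pi_i\ge1/2$.

Write $\xi_i=f_i/f_0-1$, and let $\mathbb E_0$ denote expectation for independent $f_0$ samples. By (3) and Cauchy–Schwarz, the set $\{Z_i>1/(2B)\}$ has $f_i$-probability at least $1/(4B^3)$. Therefore $\mathbb E_0|\xi_i|\ge c$. Define
$$u=(\sqrt{\pi_i}\,\xi_i)_{i\in S},\qquad \hat u=\frac u{\max(1,|u|)},\qquad \Sigma=\mathbb E_0[\hat uu^{\mathsf T}].$$
Jensen's inequality gives $\mathbb E_0|u|\ge c$, and then $\operatorname{tr}\Sigma\ge\mathbb E_0[|u|^2/(1+|u|)]\ge c$. Since $\Sigma$ is positive semidefinite,
$$\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/|S|\ge c/\sqrt n.$$

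Let $\bar u=\hat u-\mathbb E_0\hat u$ and $\Xi(x,x')=\langle\bar u(x),\bar u(x')\rangle$. Then $|\Xi|\le4$ and $\mathbb E_0\Xi=0$. Because $0\preceq\operatorname{Cov}_0(\hat u)\preceq\Sigma$, we also have $\mathbb E_0\Xi^2\le\operatorname{tr}\Sigma^2$.

The mean of $\bar u$ under $f_i$ is $\beta_i=\mathbb E_0[\xi_i\hat u]$. For $i\in S$, the vector $\sqrt{\pi_i}\beta_i$ is column $i$ of $\Sigma$. Thus (12) gives $\mathbb E_{P_t}\Xi\ge c\operatorname{tr}\Sigma^2$.

**Step 3: conclusion.** For $0<\lambda\le1/4$, the variational inequality for KL divergence yields
$$\mathrm{KL}(P_t\,\|\,f_0\otimes f_0)\ge\lambda\mathbb E_{P_t}\Xi-\log\mathbb E_0e^{\lambda\Xi}\ge(c\lambda-\lambda^2)\operatorname{tr}\Sigma^2.$$
For a small fixed $\lambda$, this is at least $c/\sqrt n$. Summing in (11) over odd $t\le n/(2B)$ proves (10). ∎

## B Proofs of Proposition 2 and Theorem 2

### B.1 Proof of Proposition 2

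Put $\alpha=z\rho$, so that $\alpha+a=z$. The series (7) converges almost surely by the strong law, since $\psi(a)<\psi(z+1)$. It satisfies
$$F'[k]=\rho F[k]+(w_k/z)F'[k-1].$$
With $V_k=\rho F[k]/F'[k]$ and $U_k'=zF'[k]/F'[k-1]$, this becomes
$$U_k'=U_kV_{k-1}+w_k,\qquad V_k=U_kV_{k-1}/U_k'. \tag{13}$$

We use the following standard fact. Suppose that the inputs of (13) are independent, with
$$U_k\sim\mathrm{Gamma}(x+y),\qquad V_{k-1}\sim\mathrm{Beta}(x,y),\qquad w_k\sim\mathrm{Gamma}(y').$$
Then $U_kV_{k-1}\sim\mathrm{Gamma}(x)$, and therefore
$$U_k'\sim\mathrm{Gamma}(x+y')\ \text{ and }\ V_k\sim\mathrm{Beta}(x,y')\ \text{ are independent}. \tag{14}$$
If the inputs are independent of the earlier $U'$ variables, so are the outputs.

Let $\nu$ be the law of an i.i.d. $\mathrm{Gamma}(z+1)$ sequence indexed by $k\le0$.

**Before the phase.** We claim that $((U_k')_{k\le0},V_0)$ has law
$$\mathcal L_0=\nu\otimes\mathrm{Beta}(\alpha+1,a).$$
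Restart (13) at time $-n$ from an independent $\tilde V_{-n}\sim\mathrm{Beta}(\alpha+1,a)$. Apply (14) repeatedly with $(x,y,y')=(\alpha+1,a,a)$. It shows that the restarted $U'$ variables and $\tilde V_0$ have the claimed joint law. Moreover, (13) gives $1/V_k=1+(w_k/U_k)/V_{k-1}$, so
$$\Big|\frac1{\tilde V_k}-\frac1{V_k}\Big|=\Big|\frac1{\tilde V_{-n}}-\frac1{V_{-n}}\Big|\prod_{t=-n+1}^k\frac{w_t}{U_t}.$$
The law of the first factor does not depend on $n$. For fixed $k\le0$, the product tends to zero almost surely as $n\to\infty$. The claim follows.

**During the phase.** Let $\mathsf P$ be the Markov kernel that draws $U\sim\mathrm{Gamma}(z)$ and $w\sim\mathrm{Gamma}(a+1)$, applies (13), and appends $U'$ to the sequence. The law of $((U'_{d+k})_{k\le0},V_d)$ is
$$\mathcal L=\sum_{j\ge0}\rho(1-\rho)^j\mathcal L_0\mathsf P^j.$$
Let $\mathcal L_*=\nu\otimes\mathrm{Beta}(\alpha,a)$. By (14) with parameters $(\alpha,a,a+1)$,
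$$\mathcal L_*\mathsf P=\nu\otimes\mathrm{Beta}(\alpha,a+1).$$
Multiplying the $\mathrm{Beta}(\alpha,a)$ density at $x$ by $x+(1-x)$ shows that
$$\mathrm{Beta}(\alpha,a)=\rho\,\mathrm{Beta}(\alpha+1,a)+(1-\rho)\,\mathrm{Beta}(\alpha,a+1).$$
Hence $\mathcal L_*=\rho\mathcal L_0+(1-\rho)\mathcal L_*\mathsf P$. Iterating this identity gives $\mathcal L_*=\mathcal L$.

**After the phase.** The pairs $(U_{d+k},w_{d+k})$, $k\ge1$, are i.i.d. with law $\mathrm{Gamma}(z)\otimes\mathrm{Gamma}(a)$. They are independent of $d$ and of all earlier inputs. By (14) with parameters $(\alpha,a,a)$, the variables $U'_{d+k}$, $k\ge1$, are i.i.d. $\mathrm{Gamma}(z)$ and independent of $(U'_{d+k})_{k\le0}$. This proves the invariance.

Finally,
$$\log F'[d]=\log\rho-\log V_d+\sum_{k=1}^d\log(U_k/z).$$
Since $V_d\sim\mathrm{Beta}(\alpha,a)$, the expectation is
$$\log(\alpha/z)-\psi(\alpha)+\psi(z)-m\varphi(z)=\varphi(\alpha)-(1+m)\varphi(z).$$
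This equals $K(a,m)$, because $\alpha=a/m$ and $z=a+a/m$. ∎

### B.2 Proof of Theorem 2

Relabel $A=\{1,\ldots,n\}$. Place $X_A$ at times $1,\ldots,N_A$, with independent $f_0$ samples at all other integer times. Let $F_0\sim\Pi_z$ be independent of the durations and the samples. Obtain $F_i$ from $F_{i-1}$ by (7), using $\rho_i$, $a_i$ and sensor $i$.

Put $N_i=d_1+\cdots+d_i$. The duration $d_i$, together with the readings of sensor $i$ shifted by $N_{i-1}$, is independent of $F_0$ and of the earlier durations and sensors. Proposition 2 therefore applies inductively, and gives
$$\mathbb E\log F_n[N_A]=\sum_{i\in A}K(a_i,m_i).$$
On the other hand, composing the maps (7) gives
$$F_n[N_A]=\sum_{j\le N_A}F_0[j]\,Q_A(X_{j+1},\ldots,X_{N_A}). \tag{15}$$
Keeping only $j=0$ shows that $\sum_iK(a_i,m_i)\ge\mathcal I(A)-H(A)$.

For the other inequality, condition on $N_A=k$. For $j\le k$, let $P_j$ be the following law of the ratios of $F_0$ and the samples up to time $k$. The ratios switch from $\mathrm{Gamma}(z+1)$ to $\mathrm{Gamma}(z)$ after time $j$, and the block occupies times $j+1,\ldots,k$. The true conditional law is $P_0$, and
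$$\frac{dP_j}{dP_0}=F_0[j]\,\frac{Q_A(X_{j+1},\ldots,X_k)}{g_A(k-j)}\,e^{-Y_A}.$$
By (15),
$$\mathbb E\big[F_n[N_A]e^{-Y_A}\mid N_A=k\big]=\sum_{j\le k}g_A(k-j)=1.$$
Jensen's inequality now gives $\sum_iK(a_i,m_i)\le\mathbb EY_A$. ∎

## C Proofs of Theorem 3 and Corollary 2

### C.1 Replacing one observation at a time

We first show that $\mathcal I(A)$ is monotone in the function $\Delta$. Given $N_A=k$, let $\pi$ be the law of the phase sequence. The conditional information is $\mathbb E[\Lambda\log\Lambda]$, where
$$\Lambda=\sum_{i(\cdot)}\pi(i(\cdot))\prod_{t=1}^kW_t(i(t)),\qquad W_t=(e^{Z_i(X_t)})_i,$$
and the $X_t$ are i.i.d. $f_0$.

Fix all the vectors except $W_t$. Then $\Lambda=\Lambda_0\sum_ip_iW_t(i)$ for some $\Lambda_0\ge0$ and probability vector $p$. The conditional mean of $\Lambda\log\Lambda$ is
$$\Lambda_0\log\Lambda_0+\Lambda_0\Delta(p).$$
Replacing $W_t$ by an independent likelihood ratio vector from a model with pointwise larger $\Delta$ therefore cannot decrease $\mathbb E[\Lambda\log\Lambda]$. Do this for $t=1,\ldots,k$, and average over $k$.

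By Theorem 2, Theorem 3 follows once we show that the gamma model satisfies
$$\sum_i\frac{p_i^2}{2a_i+4/3}\le\Delta(p)\le\sum_i\frac{p_i^2}{2a_i}. \tag{16}$$

### C.2 Proof of (16)

We have $\Delta(p)=\mathbb E[S\log S]$, where $S=\sum_ip_iw_i/a_i$ and the $w_i\sim\mathrm{Gamma}(a_i)$ are independent.

For the upper bound, differentiating twice in $x$ verifies that
$$x\log x-x+1=\int_0^\infty\frac{e^{-rx}-e^{-r}+r(x-1)e^{-r}}{r^2}\,dr.$$
The integrand is nonnegative. So among nonnegative variables of mean one, $\mathbb E[S\log S]$ is monotone in the Laplace transform.

Put $q=\sum_ip_i^2/a_i$. The function $y\mapsto\log(1+ry)/y=\int_0^r(1+ty)^{-1}dt$ is convex, so
$$-\log\mathbb Ee^{-rS}=\sum_{i:\,p_i>0}p_i\frac{\log(1+rp_i/a_i)}{p_i/a_i}\ge\frac{\log(1+rq)}q.$$
The right side is $-\log\mathbb Ee^{-rS'}$ for $S'=q\cdot\mathrm{Gamma}(1/q)$. Hence
$$\Delta(p)\le\mathbb E[S'\log S']=q-\varphi(1/q)\le q/2,$$
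where we used $\varphi(x)\ge1/(2x)$; see (17) below.

For the lower bound, let $\Phi(u)=(1+u)\log(1+u)-u$. For $u\ge-1$ and any real $y$,
$$2\Phi(u)\ge\frac{u^2}{1+u/3}\ge2uy-y^2(1+u/3).$$
The first inequality is the standard one behind Pinsker's inequality, and the second completes a square.

Put $\xi_i=w_i/a_i-1$, so that $\mathbb E\xi_i^2=1/a_i$ and $\mathbb E\xi_i^3=2/a_i^2$. Take $u=\sum_ip_i\xi_i$ and $y=\sum_ip_i\lambda_i\xi_i$, with $\lambda_i=a_i/(a_i+2/3)$. Then
$$2\Delta(p)\ge\sum_i\frac{p_i^2}{a_i}\Big[2\lambda_i-\lambda_i^2\Big(1+\frac{2p_i}{3a_i}\Big)\Big]\ge\sum_i\frac{p_i^2}{a_i+2/3}.\qquad∎$$

### C.3 Positivity and monotonicity of $a^2K$

Binet's formula states that $\varphi(x)=\int_0^\infty\big((1-e^{-t})^{-1}-t^{-1}\big)e^{-xt}dt$. Integration by parts gives
$$x\varphi(x)=\frac12+\int_0^\infty\omega(t)e^{-xt}dt,\qquad \omega(t)=\frac1{t^2}-\frac1{4\sinh^2(t/2)}. \tag{17}$$
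The function $\omega$ is positive. It is decreasing by the classical inequality $\cosh y<(\sinh y/y)^3$ for $y>0$. With $\rho=1/(1+m)$ and $z=a/(1-\rho)$, (17) yields
$$z^2K(a,m)=\frac1\rho\int_0^\infty(e^{-\rho r}-e^{-r})\,\omega(r/z)\,dr.$$
This is positive and increasing in $z$, and hence in $a$.

### C.4 Proof of Corollary 2

For $u\ge-1$,
$$0\le\Phi(u)-u^2/2+u^3/6\le u^4/3.$$
This follows from Taylor's theorem for $u\ge0$, and from the power series for $u<0$.

Let $u=\sum_ip_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$, and let $q=\sum_ip_i^2$. Then $\mathbb Eu^2=q\chi$, $|\mathbb Eu^3|\le q|\mathbb E\xi^3|$ and $\mathbb Eu^4\le3q\,\mathbb E\xi^4$. Therefore
$$\tfrac12q\chi(1-2\kappa)\le\Delta(p)\le\tfrac12q\chi(1+2\kappa).$$
Theorem 3(i) applies with $a=1/(\chi(1-2\kappa))$. Since $\chi\le\kappa$, Theorem 3(ii) applies with $a=(1-3\kappa)/\chi$. The monotonicity of $a^2K(a,m)$ completes the proof. ∎

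## D A Lemma on Blocks

Put $b=\log\gamma$. For a block length $n$, let $A_j=\{(j-1)n+1,\ldots,jn\}$. When $\mathbf d\sim G$, the strings $X_{A_j}$ are independent.

**Lemma 2.** *For each $\delta\in(0,1)$ there are $n$ and $\eta>0$, depending only on $\delta$ and $B$, such that the following hold for large $\gamma$, with $q_\pm=\lfloor(1\pm\delta)h/n\rfloor$.*

*(i) Each $\mathcal I(A_j)-H(A_j)$ is at least $1$, and*
$$\sum_{j\le q_-}\mathcal I(A_j)\le(1-2\eta)b,\qquad \sum_{j\le q_+}\big(\mathcal I(A_j)-H(A_j)\big)\ge(1+2\eta)b.$$

*(ii) $\big|\sum_{j\le q_\pm}\mathbb EN_{A_j}-T_\gamma\big|\le B^2\delta T_\gamma+Bn$.*

*(iii) Uniformly in $j$ and $\gamma$, the variable $Y_{A_j}$ has bounded second moment. The variables $Y_{A_j}^-$, $N_{A_j}$ and $-\log g_{A_j}(N_{A_j})$ have uniformly bounded exponential moments of some positive order.*

*Proof.* (i) Let $H_n=1+\log(1+Bn)$. Apply Lemma 1 to $\{1,\ldots,h\}$ and to $\{1,\ldots,h-1\}$. By the definition of $h$,
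$$\Big|\sum_{j\le h/n}\mathcal I(A_j)-b\Big|\le hH_n/n+O_n(1).$$
For large $n$, Theorem 1 gives $\mathcal I(A_j)\ge cn\ge H_n+1$. Moving the upper limit of the sum to $q_\pm$ therefore changes it by at least $c\delta h-O_n(1)$. All the entropy terms together amount to at most $3hH_n/n$. Choose $n$ with $3H_n/n\le c\delta/2$, and recall that $h$ is of order $b$.

(ii) This follows from $1/B\le m_i\le B$.

(iii) Let $A=A_j$, and let $O_A$ be the log-likelihood ratio of $X_A$ along the true phase sequence. Changes of measure give $\mathbb Ee^{-Y_A}\le1$ and $\mathbb Ee^{Y_A-O_A}\le1$. By (3), $\mathbb EO_A^2\le B\,\mathbb EN_A^2$. It remains to note that
$$|Y_A|\le Y_A^-+(Y_A-O_A)^++|O_A|,$$
$$0\le-\log g_A(N_A)\le-\log G(\mathbf d_A)\le C(n+N_A),$$
and that $N_A$ is a sum of $n$ geometric or constant variables with bounded means. ∎

## E Proof of Theorem 4

Fix $\delta$, and let $t=\lfloor(1-\delta)\sum_{j\le q_-}\mathbb EN_{A_j}\rfloor$. Given $\tau\in\mathcal C_\gamma$, choose $v$ as in (2). Let $\bar{\mathbb P}$ be the joint law of $\mathbf d\sim G$ and of the data with change-point $v$, conditioned on $\tau\ge v$. This conditioning involves only pre-change samples.

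By Lemma 2 and Chebyshev's inequality, the event
$$\mathcal E=\Big\{\sum_{j\le q_-}N_{A_j}\ge t,\ \ \sum_{j\le q_-}Y_{A_j}\le(1-\eta)b\Big\}$$
satisfies $\bar{\mathbb P}(\mathcal E)\to1$, uniformly in $\tau$.

Consider the $\sigma$-field generated by the pre-change samples and by the strings $X_{A_j}$, $j\le q_-$, including their lengths. It contains $\mathcal E\cap\{\tau<v+t\}$. On this $\sigma$-field, the density of $\bar{\mathbb P}$ with respect to $G\otimes\mathbb P_\infty(\cdot\mid\tau\ge v)$ is $\exp\sum_{j\le q_-}Y_{A_j}$. Since $t=O(b)$,
$$\bar{\mathbb P}(\tau<v+t)\le\bar{\mathbb P}(\mathcal E^c)+\gamma^{1-\eta}\,t/\gamma\to0.$$

By Markov's inequality, $\mathbb P_v^{\mathbf d}(\tau<v+t\mid\tau\ge v)\le\delta$ outside a set of $\mathbf d$ of vanishing $G$-probability. For such $\mathbf d$, we have $J_{\rm P}^{\mathbf d}(\tau)\ge(1-\delta)t$. By Lemma 2(ii), this exceeds $(1-\epsilon)T_\gamma$ when $\delta$ is small and $\gamma$ is large. ∎

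## F Proof of Theorem 5

Fix $\delta$, and let $\rho'\in\mathcal R$ approximate $\rho$. Replacing $\rho$ by $\rho'$ multiplies each term of $Q_{A_j}(X_{A_j})$ by at least $e^{-\epsilon_\gamma(n+N_{A_j})}$, where $\epsilon_\gamma\to0$. Define
$$\zeta_j=\log Q_{A_j}(X_{A_j})-\epsilon_\gamma(n+N_{A_j}),\qquad \sigma=\min\Big\{q:\sum_{j\le q}\zeta_j\ge(1+\eta)b\Big\}.$$

Consider $R^{\rho'}$ at the end of block $\sigma$. Keep only the true change-point and the durations with the true block totals. This shows that
$$R^{\rho'}\ge\exp\sum_{j\le\sigma}\zeta_j\ge|\mathcal R|\gamma$$
for large $\gamma$. Hence $(\tau_{\mathcal R}-v)^+\le\sum_{j\le\sigma}N_{A_j}$.

Given $\mathbf d$, this bound is independent of the pre-change samples, and its law does not depend on $v$. By independence of the blocks,
$$\sum_{\mathbf d}G(\mathbf d)J_{\rm L}^{\mathbf d}(\tau_{\mathcal R})\le\sum_{j\le q_+}\mathbb EN_{A_j}+Bn\sum_{q\ge q_+}\mathbb P(\sigma>q). \tag{18}$$

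In the rest of the proof, constants may depend on $\delta$. By Lemma 2(i), for large $\gamma$ and all $q\ge q_+$,
$$\sum_{j\le q}\mathbb E\zeta_j-(1+\eta)b\ge cq.$$
By Lemma 2(iii) and the inequality $e^{-x}\le1-x+\frac12x^2e^{x^-}$, we have $\mathbb Ee^{-\lambda\zeta_j}\le\exp(-\lambda\mathbb E\zeta_j+C\lambda^2)$ for small $\lambda>0$. Chernoff's bound then gives $\mathbb P(\sigma>q)\le e^{-c'q}$ for $q\ge q_+$.

The last term of (18) therefore vanishes. Apply Lemma 2(ii) and let $\delta\to0$. ∎

## G Proof of Proposition 3

Here constants may depend on $\mu$ and $m$. Both rules maximize over candidates, so restricting the candidates to disjoint time windows gives $\mathbb P_\infty(\tau>jk)\le\mathbb P_\infty(\tau>k)^j$. It follows that
$$\mathbb P_\infty(\tau\le k)\le k/\gamma\quad\text{for all }k. \tag{19}$$

Fix $M>0$ and put $t=\lceil M\log\gamma\rceil=o(L)$. Since $T_\gamma=O(\log\gamma)$, it suffices to show that $\mathbb P_1^{\mathbf d}(\tau\le t)\to0$ uniformly in $\mathbf d$.

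There are at most $t^2\binom{L+t}t=e^{o(L)}$ candidates within the first $t$ samples. Under any $\mathbb P_1^{\mathbf d}$, each has mean likelihood ratio at most $e^{\mu^2t}=e^{o(L)}$. So for every $\epsilon>0$,
$$\sup_{\mathbf d}\mathbb P_1^{\mathbf d}\big(\text{one of these likelihood ratios is at least } e^{\epsilon L}\big)\to0. \tag{20}$$

**D-CuSum.** Let $p=\mathbb P_\infty(Z_1(X_1)>1)$. Build a candidate by moving, at each sample, to the first index $i$ at or beyond the current one with $Z_i>1$. Under $\mathbb P_\infty$, the advances are independent geometric variables with mean less than $1/p$. With probability tending to one, the construction therefore lasts $\lfloor pL/2\rfloor$ samples.

By (19) and $L/\gamma\to0$, the threshold must satisfy $b'\ge\lfloor pL/2\rfloor$ for large $\gamma$. Now apply (20).

**WD-CuSum.** Let $p'=\mathbb P_\infty(Z_1(X_1)+\log(1-\rho)>1)$. Using the candidate that stays in phase 1, (19) gives $(p')^{\lceil b'\rceil}\le\lceil b'\rceil/\gamma$. Hence $b'\ge c\log\gamma$.

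A candidate that reaches phase $L$ has weight at most $\rho^{L-1}$. By (20), these candidates raise an alarm by time $t$ with vanishing probability.

Among the other candidates with a given starting time and length $k$, the squared weights sum to at most
$$\Big(\sum_{j\ge0}\rho^{2j}(1-\rho)^2\Big)^k=\Big(\frac m{m+2}\Big)^k.$$
Each squared likelihood ratio has mean at most $e^{3\mu^2k}$ under any $\mathbb P_1^{\mathbf d}$. By Markov's inequality, these candidates raise an alarm by time $t$ with probability at most
$$te^{-2b'}\sum_{k\ge1}\Big(\frac{me^{3\mu^2}}{m+2}\Big)^k\to0.\qquad∎$$
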